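# Mixtures of AR(1) Components near the Unit Root: The Exact Boundary Condition, Minimax Sup–Norm Rates, and Root–$T$ Pole Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sieve–Whittle estimator fits a nonnegative mixture of AR(1) spectra with poles on a grid in $[0,1-\delta_T]$. Xu (2025) proved that it is uniformly consistent for a fixed finite mixture when $\delta_T^{-5}\sqrt{\log T/T}\to0$. We prove three sharper results on sufficiently fine grids. (i) Uniform consistency holds *if and only if* $T\delta_T\to\infty$. (ii) Over all bounded mixture spectra with at most $K\le\infty$ poles, the sup–norm error is of order $\sqrt{k\log(ek)/(T\delta_T)}$, where $k=\min\{K,\log(eT\delta_T)\}$. This rate is *minimax*, logarithms included. It needs neither knowledge of $K$ nor separation of the poles. (iii) For a fixed finite mixture, the barycentric pole and weight estimates are $\sqrt T$–consistent whenever $T\delta_T\to\infty$. The proofs use a Blaschke product to turn the first–order conditions into an error bound at each frequency.

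## 1 Introduction

A sum of independent AR(1) processes and white noise has a spectrum that is a nonnegative mixture of Poisson kernels. Xu (2025) estimates it by minimizing the Whittle criterion over probability weights on a grid of poles in $[0,1-\delta_T]$. The main result there (Theorem 3.8) concerns a fixed finite mixture. It gives uniform consistency of the spectrum and weak convergence of the mixing measure if $\delta_T^{-5}\sqrt{\log T/T}\to0$ and the mesh is $o(\delta_T^2)$. The grid must therefore stay farther than $T^{-1/10}$ from the unit root, and no sup–norm rate is obtained.

**This paper.** We determine how close to the unit root the grid may go, and how accurate the same estimator is throughout that range. The true mixing measure may be continuous and may change with $T$.

**Contributions.**

1. **Minimax sup–norm rate.** The estimator attains the rate $\sqrt{k\log(ek)/(T\delta_T)}$ for every $K$, and no estimator does better (Theorems 3.3 and 3.4). The upper bound holds at every stationary point of the nonconvex criterion.

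2. **The exact boundary condition.** For a fixed finite mixture, $T\delta_T\to\infty$ is necessary for uniform consistency, and on a fine grid it is sufficient. Weak convergence of the mixing measure needs no condition on $\delta_T$ (Theorem 3.6).

3. **Root–$T$ localization.** Barycentric poles and weights converge at the parametric rate, with no logarithmic loss from the shrinking boundary (Theorem 4.1).

**Method and interpretation.** A pole at $1-\delta$ acts on a band containing about $T\delta$ Fourier frequencies, which explains the threshold. A uniform law of large numbers (LLN) for the criterion cannot reach it, because that law holds only when $T\delta_T^2\to\infty$ (Proposition 3.1). We work with the first–order conditions. They force the Cauchy transform of the residual to vanish between any two poles of the ratio of target to fit whose residues have opposite signs. After these zeros are divided out, the error is a low–dimensional projection of the noise plus a term controlled by positivity.

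**Related work.** Berg and Song (2023) and Song and Berg (2024) fit the same mixtures, with negative poles allowed, by least squares. They prove strong consistency for reversible Markov chains with a fixed spectral gap. Leipus et al. (2006) estimate a smooth mixing density from an aggregated series. For independent Gaussian and Poisson mixtures, Zhang and Volgushev (2026) obtain parametric rates for nonparametric maximum likelihood when the truth is finite and the parameter set is fixed and compact. Han, Martínez León and Qian (2026) use local perturbations of the maximizer to obtain local Hellinger bounds that are optimal up to logarithms. Our bounds are pointwise and uniform, allow the parameter set to approach a singularity, and have the exact dependence on $K$, $\delta_T$ and $T$. For $K=\infty$ and fixed $\delta$, the rate has the form known for analytic functions in white noise (Golubev, Levit and Tsybakov, 1996).

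Several tools are borrowed. Gradient conditions for mixture likelihoods go back to Lindsay (1983). Expressing optimality as divisibility by a Blaschke product is familiar in rational approximation of Markov functions (Baratchart, Stahl and Wielonsky, 2001). We thin measures by matching moments as in Ghosal and van der Vaart (2001), and pass from moments to atoms by interpolation as in Wu and Yang (2020).

**Organization.** Section 2 sets up the model. Section 3 states the results on the spectrum and Section 4 those on the poles. Appendix A contains the proofs. It draws on Appendices B and C, which do not depend on it.

## 2 Model and notation

Frequencies lie on the circle $\mathbb R/2\pi\mathbb Z$, and $|\omega|\le\pi$ is the distance to $0$. An integral written without a differential is a frequency average, $\int g=(2\pi)^{-1}\int_{-\pi}^{\pi}g(\omega)\,d\omega$, and $\|g\|_p$ is the corresponding norm. For a random variable, $\|X\|_{(p)}=(\mathbb E|X|^p)^{1/p}$.

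For $\rho\in[0,1)$ and a finite measure $F$, put

$$\phi_\rho(\omega)=\frac{1-\rho^2}{|1-\rho e^{i\omega}|^2},\qquad f_F=\int\phi_\rho\,dF(\rho).\tag{1}$$

We observe $y_1,\dots,y_T$ from a centered stationary Gaussian process with autocovariances $\int\rho^{|h|}dF^*(\rho)$, where $F^*$ is a probability measure. Mass at $0$ is white noise. The spectral density is $f^*/(2\pi)$ with $f^*=f_{F^*}$. We drop the factor $2\pi$ from both spectrum and periodogram, which leaves the fitted weights unchanged.

For $K\in\{1,2,\dots,\infty\}$, $\delta\in(0,1)$ and $A\in(1,\infty]$, let $\mathcal M(K,\delta,A)$ be the set of probability measures $F$ on $[0,1-\delta]$ that have at most $K$ nonzero support points and satisfy $\|f_F\|_\infty\le A$. Thus $A$ bounds the long–run variance, and $K=\infty$ imposes no restriction. A *fixed finite mixture* is a finitely supported $F^*$ that does not depend on $T$.

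The constants $c,C$ may depend on $A$ when it is finite, and on $F^*$ when it is fixed.

## 3 Sieve–Whittle estimation

Let $I_T(\omega)=T^{-1}|\sum_{t=1}^Ty_te^{-it\omega}|^2$ and

$$\mathcal L_T(f)=\int\Big(\log f+\frac{I_T}{f}\Big),\qquad J(f)=\int\Big(\log f+\frac{f^*}{f}\Big).\tag{2}$$

The grid $\mathcal G=\{0=x_0<\dots<x_N=1-\delta\}$ is deterministic, depends on $T$, and has mesh $\Delta$. We write $\delta=\delta_T$, and always assume that $F^*$ is supported in $[0,1-\delta]$.

Let $\mathcal F$ be the set of $f_F$ with $F$ a probability measure on $\mathcal G$. The estimator of Xu (2025) is a minimizer $\hat f_T=f_{\hat F_T}$ of $\mathcal L_T$ over $\mathcal F$. We also consider the *free–variance* estimator $\tilde f_T$, which minimizes over all nonzero nonnegative measures on $\mathcal G$.

For $f=f_F$, put $\lambda=\int I_T/f-1$. Differentiating in the weights shows that both estimators satisfy

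$$D(\rho):=\int\Big(\frac{I_T}{f^2}-\frac1f-\lambda\Big)\phi_\rho\le0\quad(\rho\in\mathcal G),\qquad D=0\ \text{ on }\operatorname{supp}F.\tag{3}$$

For $\tilde f_T$ we also have $\lambda=0$. A *stationary point* of either problem is a feasible $f$ that satisfies the corresponding conditions.

### 3.1 The range of the uniform Whittle LLN

**Proposition 3.1** (Uniform LLN)**.** *For a fixed finite mixture,*

$$\sup_{f\in\mathcal F}|\mathcal L_T(f)-J(f)|=O_{\mathbb P}(\delta^{-1}T^{-1/2}).$$

*The supremum tends to zero in probability if and only if $T\delta^2\to\infty$.*

### 3.2 Minimax rates on a fixed or shrinking boundary

The grid enters through its relative mesh at the truth,

$$\kappa=\max\Big\{\frac{x_{j+1}-x_j}{1-x_{j+1}}:\ F^*\big((x_j,x_{j+1})\big)>0\Big\},\qquad\max\emptyset=0.\tag{4}$$

Put $s_\omega=\delta+|\omega|$, $k(s)=\min\{K,\log(eTs)\}$, $k_T=k(\delta)$, and

$$\varepsilon_T=\sqrt{\frac{k_T\log(ek_T)}{T\delta}}+\frac{k_T\kappa^2}{\sqrt\delta},\qquad \eta(s)=\sqrt{\frac{k(s)}{Ts}}+\frac{k(s)\kappa^2}{\sqrt s}.\tag{5}$$

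**Assumption 3.2** (Triangular array)**.** *$F^*\in\mathcal M(K,\delta,A)$, where $A$ is fixed and $F^*$, $K$ and $\delta$ may depend on $T$. Moreover, $T\delta\to\infty$ and $\varepsilon_T\to0$.*

**Theorem 3.3** (Sup–norm and pointwise rates)**.** *Let Assumption 3.2 hold.*

*(i) If $A<\infty$, then*

$$\|\hat f_T-f^*\|_\infty=O_{\mathbb P}(\varepsilon_T),\qquad\|\tilde f_T-f^*\|_\infty=O_{\mathbb P}(\varepsilon_T).$$

*For every deterministic sequence $\omega_T$, also $|\tilde f_T(\omega_T)-f^*(\omega_T)|=O_{\mathbb P}(\eta(s_{\omega_T}))$.*

*(ii) If $A=\infty$ and $T\delta\ge\log^4T$, then $\|\tilde f_T/f^*-1\|_\infty=O_{\mathbb P}(\varepsilon_T)$.*

*The same bounds hold for arbitrary stationary points of the two problems.*

The sequence of true measures is arbitrary, so the bounds are uniform over the class. Part (ii) allows components next to the unit root to carry all the variance.

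**Theorem 3.4** (Minimax lower bound)**.** *Let $1<A<\infty$, $\delta\le1/2$, $T\delta\ge1$ and $1\le K\le\infty$. Then*

$$\inf_{\check f}\ \sup_{F^*\in\mathcal M(K,\delta,A)}\mathbb P\bigg(\|\check f-f^*\|_\infty\ge c\sqrt{\frac{k_T\log(ek_T)}{T\delta}}\bigg)\ge\frac14,$$

*where the infimum is over all estimators. The same holds for the loss $\|\check f/f^*-1\|_\infty$.*

**Remark 3.5** (Adaptation)**.** *If $\kappa^4\le1/(T\log(eT))$, the first term of $\varepsilon_T$ dominates and the two theorems match. A grid of $O(T^{1/4}\log^{5/4}T)$ points, with $1-x_j$ in geometric progression, achieves this for all $F^*$ at once. The optimal rate is $(T\delta)^{-1/2}$ for bounded $K$. For $K=\infty$ it is $\{\log(T\delta)\log\log(T\delta)/(T\delta)\}^{1/2}$.*

### 3.3 The exact boundary condition

We now specialize to the setting of Xu (2025, Theorem 3.8). Write $b_T=T^{-1/2}+\Delta^2$.

**Theorem 3.6** (Consistency threshold)**.** *Let $F^*$ be a fixed finite mixture and let $\Delta\to0$.*

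*(i) For every sequence $\delta_T$, $\|\hat f_T-f^*\|_1\to0$ and $\hat F_T\Rightarrow F^*$ in probability.*

*(ii) If $T\delta\to\infty$ and $\Delta^4/\delta\to0$, then $\|\hat f_T-f^*\|_\infty=O_{\mathbb P}(b_T/\sqrt\delta)=o_{\mathbb P}(1)$.*

*(iii) If $T\delta\not\to\infty$, then $\|\hat f_T-f^*\|_\infty$ does not tend to zero in probability.*

## 4 Support localization at the parametric rate

Let $F^*$ put mass $\theta_j^*$ at $\rho_j^*$, where $0=\rho_0^*<\dots<\rho_K^*<1$, $\theta_0^*\ge0$, and $\theta_j^*>0$ for $j\ge1$. Fix a positive radius smaller than half the least distance between these points. Let $U_j$ be the window of that radius around $\rho_j^*$. As in Xu (2025, Corollary 4.3), define

$$\hat\theta_j=\hat F_T(U_j),\qquad\hat\rho_j=\hat\theta_j^{-1}\int_{U_j}\rho\,d\hat F_T(\rho).$$

**Theorem 4.1** (Root–$T$ barycentric estimates)**.** *Under the conditions of Theorem 3.6(ii),*

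$$\|\hat f_T-f^*\|_1+\max_{0\le j\le K}|\hat\theta_j-\theta_j^*|+\max_{1\le j\le K}|\hat\rho_j-\rho_j^*|=O_{\mathbb P}(T^{-1/2}+\Delta^2).$$

A mesh of order $T^{-1/4}$ therefore gives $\sqrt T$–consistent poles and weights, however slowly $T\delta$ diverges.

## Conclusions

On a fine grid, the sieve–Whittle estimator is uniformly consistent exactly when $T\delta_T\to\infty$. In that range it is minimax in the sup–norm and adapts to the number of components. Our results concern centered Gaussian data and the integral criterion (2). Spectra whose maximum grows with $T$ are covered only for the free–variance estimator, and we do not claim that the mesh conditions are the weakest possible.

# A Proofs for main results

For a smooth function $g$ on the circle, let

$$\mathcal Cg(z)=\int\frac{g(\omega)}{e^{i\omega}-z},\qquad|z|<1,$$

extended continuously to $|z|=1$. This is the orthogonal projection of $e^{-i\omega}g$ on the Hardy space $H^2$. If $g$ is real and even, then

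$$g(\omega)=\int g+2\operatorname{Re}\{e^{i\omega}\,\mathcal Cg(e^{i\omega})\}.\tag{6}$$

A *Blaschke product* here is a finite product $B(z)=\pm\prod(z-a)/(1-az)$ with zeros $a\in[0,1-\delta]$. Define

$$\Pi_Bg(z)=\mathcal Cg(z)-B(z)\,\mathcal C(\bar Bg)(z)=\int g(\omega)\,\frac{1-B(z)\overline{B(e^{i\omega})}}{e^{i\omega}-z}.\tag{7}$$

Since $\mathcal C(\bar Bg)$ is the projection of $\bar B\,\mathcal Cg$ on $H^2$, the identity $\mathcal Cg=\Pi_Bg+B\,\mathcal C(\bar Bg)$ is the orthogonal decomposition along $(BH^2)^\perp\oplus BH^2$. Set

$$\Gamma_B(g;\omega)=\Big|\int g\Big|+|\Pi_Bg(e^{i\omega})|+\sup_{0\le a\le1-\delta}\frac{1-a}{1-a+|\omega|}\,|\mathcal C(\bar Bg)(a)|.\tag{8}$$

Let $Q_j=\{\rho:2^{-j-1}<1-\rho\le2^{-j}\}$ for $j\ge0$. For a finite mixture $f$, we write $f[z]$ for the rational function with $f[e^{i\omega}]=f(\omega)$, and likewise for ratios of mixtures.

**Lemma A.1** (Deterministic error bound)**.** *Let $f=f_F$ be a stationary point of either problem. Let $F^\circ$ be a probability measure on $\mathcal G$ with $q_j$ atoms in $Q_j$. Put*

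$$f^\circ=f_{F^\circ},\qquad r=f^\circ/f,\qquad u=r-1,\qquad w=(I_T-f^\circ)/f.$$

*There is a Blaschke product $B$ with at most $4q_j+3$ zeros in each $Q_j$ such that $\Gamma=\Gamma_B(w;\cdot)$ satisfies, with an absolute constant $C$,*

$$|u(\omega)|\le C\,\Gamma(\omega)+C|\lambda|f(0),\tag{9}$$

$$\|u\|_2+|\lambda|\le C\|\Gamma\|_2.\tag{10}$$

*Proof. Step 1: a sign condition.* Let

$$v=I_T/f-1-\lambda f=u+w-\lambda f,\qquad W=\mathcal Cv.$$

By (3), $\int v=\int D\,dF=0$. If $a\in(0,1)$ is not an atom of $F$, partial fractions in the variable $\cos\omega$ give

$$f\phi_a=f[a]\,\phi_a+\int\phi_a[\rho]\,\phi_\rho\,dF(\rho).$$

Multiply by $v/f$ and average over frequencies. Since $D=0$ on $\operatorname{supp}F$,

$$V(a):=\int v\phi_a=2aW(a)=f[a]D(a).\tag{11}$$

The power series of $D$ extends it analytically to the unit disc. There we obtain

$$r[z]W(z)=\frac{f^\circ[z]D(z)}{2z}.$$

By Lemma C.1(c), the right side has at most simple poles. They lie at the atoms $a$ of $F^\circ$, including $a=0$, and the residues are $F^\circ(\{a\})D(a)/2$. Hence **every residue of $rW$ in the disc is nonpositive**.

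*Step 2: construction of $B$.* By Lemma C.1(c), the poles of $r$ in the disc lie in $[0,1-\delta]$. They are simple, except for a double pole wherever a zero of $f$ meets a pole of $f^\circ$. At such a point $W$ vanishes, by (11). Start with the Blaschke product $B$ that has one zero at each double pole. Then $W/B$ is analytic, and $Br$ has simple poles with real residues $\tau_a\ne0$. By Step 1,

$$\tau_a\,(W/B)(a)\le0.\tag{12}$$

Call $[a,a']$ a *gap* if $a<a'$ are consecutive poles of $Br$ and $\tau_a\tau_{a'}<0$.

Initially, at most $3q_j+3$ gaps meet $Q_j$. To see this, remove the atoms of $F^\circ$ from $Q_j$, leaving at most $q_j+1$ intervals. In each interval the poles are zeros of $f$, with residues $B(a)f^\circ[a]/f'[a]$. There $B$ has constant sign, $f^\circ[\cdot]$ is monotone and $f'[a]<0$. So each interval contains at most one gap. At most $2q_j$ gaps contain one of the removed atoms, and at most two more meet $Q_j$ without lying inside it.

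By (12), $W/B$ has a zero $a_0$ in any given gap. Multiply $B$ by $(z-a_0)/(1-a_0z)$. Then $W/B$ is still analytic and (12) still holds. The residues to the left of $a_0$ change sign, and a pole at $a_0$ disappears.

If $a_0$ was a common endpoint of two gaps, these merge into one. Otherwise the chosen gap disappears. All other gaps are unchanged. So the total number of gaps falls by one. The number meeting $Q_j$ never rises, and it falls whenever $a_0\in Q_j$.

Repeat until no gap remains. Then $B$ has at most $4q_j+3$ zeros in $Q_j$. Replacing $B$ by $-B$ if necessary, we have $\tau_a>0$ and $(W/B)(a)\le0$ at every pole $a$ of $Br$ in the disc.

*Step 3: representation of the error.* Let $g$ be rational, with $g[1/z]=g[z]$ and no poles on the circle. The substitution $\omega\mapsto-\omega$ gives

$$\mathcal C(\bar Bg)(z)=\frac1{2\pi i}\oint_{|\zeta|=1}\frac{B(\zeta)g[\zeta]}{1-z\zeta}\,d\zeta.$$

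Therefore

$$P(z):=\mathcal C(\bar Bu)(z)=\sum_a\frac{\tau_a}{1-az},\qquad\mathcal C(\bar Bf)(z)=\int\frac{\rho B(\rho)}{1-\rho z}\,dF(\rho).$$

In particular, $|\mathcal C(\bar Bf)|\le f(0)$ and $|\Pi_Bf|\le2f(0)$ on the closed disc. Since $W\in BH^2$, we have $\Pi_Bv=0$ and $\mathcal C(\bar Bv)=W/B$. It follows that

$$\mathcal Cu=-\Pi_Bw+\lambda\Pi_Bf+BP,\qquad P(a)\le|\mathcal C(\bar Bw)(a)|+|\lambda|f(0)\tag{13}$$

at every pole $a$ of $Br$ in the disc.

*Step 4: proof of (9).* Lemma C.1(a) gives $|P(e^{i\omega})|\le C\sum_a\tau_a/(1-a+|\omega|)$. Let $a_1$ be the largest pole with $1-a\ge|\omega|$, and $a_2$ the smallest with $1-a<|\omega|$. If either does not exist, omit its sum below. Positivity of the $\tau_a$ gives

$$\sum_{a\le a_1}\frac{\tau_a}{1-a}\le2P(a_1),\qquad\sum_{a\ge a_2}\frac{\tau_a}{|\omega|}\le\frac{2(1-a_2)}{|\omega|}P(a_2).$$

Hence

$$|P(e^{i\omega})|\le C\max_a\frac{1-a}{1-a+|\omega|}\,P(a).$$

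Combine this with (13), (6) and $\int u=\lambda\int f-\int w$.

*Step 5: proof of (10).* We have $\int uv=\int rv=\int D\,dF^\circ\le0$. Also $\lambda\int uf=\lambda(1-\int f)=0$ in both problems. So $\|u\|_2^2\le|\int uw|$. By Parseval's identity and the orthogonal decomposition after (7),

$$\int uw=\Big(\int u\Big)\Big(\int w\Big)+2\langle\Pi_Bu,\Pi_Bw\rangle+2\sum_a\tau_a\,\mathcal C(\bar Bw)(a).$$

The first two terms are at most $C\|u\|_2\|\Gamma\|_2$ in modulus.

For the third, note that $|\mathcal C(\bar Bw)(a)|\le2\Gamma(\omega)$ when $|\omega|\le1-a$. The function $\operatorname{Re}(1-ae^{i\omega})^{-1}=(1+\phi_a)/2$ is positive, and it is at least $c/(1-a)$ on that arc. So the third term is bounded by

$$C\int\Gamma\operatorname{Re}P\le C\|\Gamma\|_2\|P\|_2\le C\|\Gamma\|_2\|u\|_2.$$

This bounds $\|u\|_2$. Finally, either $\lambda=0$ or $\lambda=\int u+\int w$. □

Under Assumption 3.2, take $F^\circ$ from Lemma C.2. Then $\|f^\circ/f^*-1\|_\infty\le C\varepsilon_T$, and we take $T$ so large that this is at most $1/2$.

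Let $\mathcal B$ be the set of Blaschke products with at most $19k(2^{-j})$ zeros in each $Q_j$ that meets $[0,1-\delta]$. Let $\mathcal H$ be the set of smooth real functions with $|h|\le1$ and $|h'(\omega)|\le1/s_\omega$. Define

$$Z=I_T/f^\circ-1,\qquad\xi(\omega)=\sup_{B\in\mathcal B,\ h\in\mathcal H}\Gamma_B(hZ;\omega).$$

In Lemma A.1 we have $B\in\mathcal B$ and $w=rZ$. Lemma C.1(a) shows that $r/(C\|r\|_\infty)\in\mathcal H$. Hence

$$\Gamma\le C\|r\|_\infty\,\xi.\tag{14}$$

**Lemma A.2** (Maximal inequality)**.** *In both cases of Theorem 3.3, $\mathbb E\|\xi\|_\infty\le C\varepsilon_T$. If $A<\infty$, then also $\|\xi(\omega)\|_{(2)}\le C\eta(s_\omega)$ for every $\omega$.*

*Proof.* We repeatedly use

$$k(s)\le k(s')\le k(s)\log(es'/s),\qquad s'\ge s\ge\delta.$$

Write $B(e^{i\omega})=e^{i\vartheta(\omega)}$. Then $\vartheta'=\sum\phi_a$, summed over the zeros of $B$. By Lemma C.1(a), for $B\in\mathcal B$,

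$$0\le\vartheta'(\omega)\le C\sum_{j:\,2^{-j}\ge\delta}\frac{k(2^{-j})2^{-j}}{(2^{-j}+s_\omega)^2}\le\frac{Ck(s_\omega)}{s_\omega},\qquad|\vartheta''(\omega)|\le\frac{Ck(s_\omega)}{s_\omega^2}.\tag{15}$$

With $N_1$ from Lemma B.1, put $Z_1=(f^*/f^\circ)N_1$ and $Z_2=Z-Z_1$. Then $\xi\le\xi_1+\xi_2$, where $\xi_j$ is defined with $Z_j$ in place of $Z$.

*Step 1: the remainder $\xi_2$.* Lemmas B.1 and C.2 give

$$\|Z_2(\omega)\|_{(2)}\le C\{\beta+1/(Ts_\omega)\},$$

where $\beta=\kappa^2$ in case (i) and $\beta=\kappa^2+1/(T\delta)$ in case (ii).

Fix $\omega_0$ and put $s=s_{\omega_0}$. Each of the three integral kernels in $\Gamma_B(\cdot\,;\omega_0)$ is bounded by $Ck(s)/(s+|\omega|)$. For the kernel in (7), use (15) when $|\omega-\omega_0|\le s/2$, and bound the numerator by $2$ otherwise. Minkowski's inequality now gives

$$\|\xi_2(\omega_0)\|_{(2)}\le Ck(s)\Big\{\beta\log\frac8s+\frac{\log(eTs)}{Ts}\Big\}.$$

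In case (i) this is at most $C\eta(s)$.

Moreover, $k(s)/(s+|\omega|)\le k(s_\omega)/s_\omega$ for all $s\ge\delta$. Hence

$$\mathbb E\|\xi_2\|_\infty\le C\beta\int\frac{k(s_\omega)}{s_\omega}+\frac{Ck_T}{T\delta}.$$

The integral is at most $C\min\{k_T\log^2(e/\delta),\log^2T\}$. So $\mathbb E\|\xi_2\|_\infty\le C\varepsilon_T$ in both cases.

*Step 2: a local bound for $\xi_1$.* Let $4\le p\le4\log(ek_T)$. Every arc $U$ used below has length at most some $l$, where $l\ge cs/k(s)$ for some $s\ge\delta$. Thus $Tl\ge cp$. Also $p\le CT\delta$. Lemma B.1 therefore gives $\|\int gZ_1\|_{(p)}\le C\sqrt{pl/T}$ for $|g|\le1_U$, and Lemma B.2 applies with $\sigma=C\sqrt{pl/T}$.

Fix $\omega_1$, and put $s=s_{\omega_1}$, $k=k(s)$ and $l_0=s/(8k)$. We claim that

$$\Big\|\sup_{|\omega_0-\omega_1|\le l_0}\xi_1(\omega_0)\Big\|_{(p)}\le C\sqrt{\frac{pk}{Ts}}.\tag{16}$$

Below, the *contribution* of a region means the $\|\cdot\|_{(p)}$ norm of the supremum of the integral over that region.

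Divide the circle into the bands $\{l\le s_\omega<2l\}$, where $l=2^j\delta$. Each band consists of two arcs of length at most $l$. For the first term of (8), apply Lemma B.2 on these arcs with $M_0=M_1=C$. The total contribution is $C\sqrt{p/T}$.

Next fix $t\ge\delta$. Consider integrands $hgZ_1$ or $h\bar BgZ_1$, where $|g|\le C/(t+s_\omega)$ and $|g'|\le C/(t+s_\omega)^2$. By (15) we may take $M_0=M_1=Ck(l)$ on each arc, or on a fixed subarc. The total contribution is at most

$$C\sum_{l=2^j\delta}\frac1{t+l}\sqrt{\frac{p\,l\,k(l)}T}\le C\sqrt{\frac{p\,k(t)}{Tt}}.\tag{17}$$

This applies to $\mathcal C(\bar BhZ_1)(a)$ for $t\le1-a<2t$. Summing over $t=2^j\delta$ with weights $Ct/(t+s)$ proves the bound (16) for the third term of (8).

For the second term, split the integral (7), with $z=e^{i\omega_0}$, into three zones.

- *Far zone, $|\omega-\omega_1|\ge s/2$.* Here $|e^{i\omega}-z|\ge c(s+s_\omega)$. So (17) applies with $t=s$.

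- *Near zone, $|\omega-\omega_1|\le2l_0$.* The kernel is $\bar B$ times a divided difference of $B$. By (15), it is bounded by $C/l_0$ and its derivative by $C/l_0^2$. Lemma B.2 with $M_0=M_1=C$ gives the contribution $C\sqrt{p/(Tl_0)}$.

- *Middle zone.* Use the arcs $l\le|\omega-\omega_1|\le\min(2l,s/2)$, where $l=nl_0$ and $n=2,4,8,\ldots$ is at most $4k$. There $h/(e^{i\omega}-z)$ is bounded by $C/l$ and its derivative by $C/l^2$. By (15), $\vartheta'\le Cn/l$, and $\vartheta'$ varies over the arc by at most $Cn^2/(kl)$. Extract a linear phase from $\bar B$, and apply Lemma B.2 with $M_0\asymp1+n^2/k$ and $M_1\asymp n$. The arc contributes at most
$$\frac Cl\Big(n+\frac{n^3}k\Big)^{1/4}\sqrt{\frac{pl}T}=C\sqrt{\frac p{Tl_0}}\Big(\frac1n+\frac nk\Big)^{1/4}.$$
The last factor has a bounded sum over dyadic $n\le4k$.

This proves (16).

*Step 3: conclusion.* Taking $p=4$ gives the pointwise bound. For the supremum, take $p=4\log(ek_T)$, so that $k_T^{1/p}\le e$. The $j$th band is covered by $Ck_T(1+j)$ arcs of the kind in (16). Hence

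$$\mathbb E\|\xi_1\|_\infty\le C\sum_{j\ge0}\{k_T(1+j)\}^{1/p}\sqrt{\frac{p\,k_T(1+j)}{T2^j\delta}}\le C\sqrt{\frac{k_T\log(ek_T)}{T\delta}}.\qquad\square$$

**Lemma A.3** (Lower bound on the fit)**.** *Suppose that $F^*$ is a fixed finite mixture, or that Assumption 3.2 holds with $A<\infty$. Then stationary points $f\in\mathcal F$ satisfy $\|1/f\|_\infty=O_{\mathbb P}(1)$.*

*Proof.* Let $M=\|1/f\|_\infty=1/f(\pi)$. By Lemma C.1(b), the condition $D(0)\le0$ gives

$$\frac{M^2}4\int_{|\omega|\ge\pi/2}I_T\le M\Big(1+\int I_T\Big).$$

Now $\mathbb E\int I_T=1$ and $f^*\ge c$. In Lemma B.1 we have $\|\ell\|_\infty\to0$, so $\int_{|\omega|\ge\pi/2}I_T/f^*\to1/2$ in probability. □

*Proof of Theorem 3.3.* First consider the free–variance problem, where $\lambda=0$. By (9) and (14),

$$|u(\omega)|\le C(1+\|u\|_\infty)\,\xi(\omega).$$

Since $\|\xi\|_\infty=o_{\mathbb P}(1)$, we have $|u|\le C\xi$ with probability tending to one. Lemmas A.2 and C.2 now give all the assertions about $\tilde f_T$.

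Next let $f\in\mathcal F$ be stationary and $A<\infty$. Then $\|r\|_\infty=O_{\mathbb P}(1)$ by Lemma A.3. It remains to bound $|\lambda|f(0)$ in (9). Since $\eta(s)\le\varepsilon_T\sqrt{\delta/s}\,\log(es/\delta)$, Lemma A.2 gives $\mathbb E\|\xi\|_2^2\le C\varepsilon_T^2\,\delta\log^3(e/\delta)$. By (10),

$$\|u\|_2+|\lambda|=O_{\mathbb P}(\delta^{2/5}\varepsilon_T).$$

Suppose that $f(0)\ge8A$. Lemma C.1(b) gives $f\ge4A\ge2f^\circ$ on the arc $|\omega|\le\delta\sqrt{f(0)/(8A)}$. This radius is at most $1/2$, because $f(0)\le2/\delta$. On the arc $u\le-1/2$, so $\|u\|_2^2\ge c\delta\sqrt{f(0)}$. In all cases, therefore,

$$f(0)\le8A+C\|u\|_2^4/\delta^2.$$

Consequently $|\lambda|f(0)=O_{\mathbb P}(\varepsilon_T+\varepsilon_T^5)$. By (9), $\|u\|_\infty=O_{\mathbb P}(\varepsilon_T)$, and Lemma C.2 completes the proof. □

*Proof of Theorem 3.4.* For $n\ge1$, let $a_j=1+(j-1)/n$, $1\le j\le n$. Put $\nu=\nu(\omega)=2\delta^{-1}\sqrt{1-\delta}\,\sin(|\omega|/2)$. Define $\rho_j\in(0,1-\delta]$ by $(1-\rho_j)^2/\rho_j=a_j^2\delta^2/(1-\delta)$. Then

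$$\chi_j:=\frac{a_j^2}{a_j^2+\nu^2}=\frac{1-\rho_j}{1+\rho_j}\,\phi_{\rho_j}.$$

Let $\Theta(\nu)=2\sum_j\arctan(\nu/a_j)$. We have $\Theta'\le2n$ everywhere and $\Theta'\ge4n/5$ on $[0,1]$. So more than $n/4$ of the points $\nu_l$ defined by $\Theta(\nu_l)=\pi l$, $l=0,1,\dots$, lie in $[0,1]$. For these points set

$$\psi_l(\nu)=(-1)^l\,\frac{2\nu\sin\Theta(\nu)}{\Theta'(\nu_l)\,(\nu^2-\nu_l^2)}.$$

Then $\psi_l(\nu_l)\ge1$, $\psi_l(\nu_{l'})=0$ for $l'\ne l$, and $|\psi_l(\nu)|\le C/(1+n|\nu-\nu_l|)$ for $\nu\ge0$. The frequency $\omega_l$ corresponding to $\nu_l$ lies in $[0,\pi/2]$, so $|\nu(\omega)-\nu_l|\ge c|\omega-\omega_l|/\delta$ on $[0,\pi]$. Hence $\int\psi_l^2\le C\delta/n$.

Since $e^{i\Theta}=\prod_j(a_j+i\nu)/(a_j-i\nu)$, the function $\psi_l$ is even and rational. It vanishes at infinity, and its only poles are simple ones at $\pm ia_j$. Thus $\psi_l=\sum_jc_{lj}\chi_j$ with real coefficients. Computing residues gives

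$$|c_{lj}|\le C\prod_{j'\ne j}\frac{a_j+a_{j'}}{|a_j-a_{j'}|}\le\frac{C\,4^nn^{n-1}}{(j-1)!\,(n-j)!}\le e^{Cn}.$$

Let $\gamma=\min\{1/4,(A-1)/2\}$ and $\epsilon=c_2\sqrt{n\log(en)/(T\delta)}$. Define

$$\bar f=1+\frac\gamma n\sum_j\Big(\chi_j-\int\chi_j\Big),\qquad f_l=\bar f+\epsilon\Big(\psi_l-\int\psi_l\Big).$$

Take $n=\lfloor c_1k_T\rfloor$ if $c_1k_T\ge8$, and $n=1$ otherwise. Then $n\le1+c_1\log(eT\delta)$. So for small $c_1,c_2$ we have $n\le K$ and $\epsilon|c_{lj}|\le\gamma/n$.

The coefficient of each $\chi_j$ in $\bar f$ and $f_l$ now lies in $[0,2\gamma/n]$, and the constant term is at least $1-2\gamma$. These spectra therefore come from $\mathcal M(K,\delta,A)$ and take values in $[1/2,3/2]$.

The covariance matrices $\Sigma_l,\bar\Sigma$ of the sample have eigenvalues in the same interval. The Gaussian formula for the Kullback–Leibler divergence gives

$$\mathrm{KL}(\mathbb P_{f_l}\,\|\,\mathbb P_{\bar f})\le C\|\Sigma_l-\bar\Sigma\|_{\rm HS}^2\le CT\|f_l-\bar f\|_2^2\le Cc_2^2\log(en).$$

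Suppose $n\ge8$. There are $M\ge\max(3,n/4)$ alternatives, and evaluation at $\nu_l$ and $\nu_{l'}$ shows that $\|f_l-f_{l'}\|_\infty\ge\epsilon$. By Fano's inequality (Tsybakov, 2009, Chapter 2), every test has maximal error probability at least $1-(\max_l\mathrm{KL}+\log2)/\log M$. This exceeds $1/4$ for small $c_2$.

Suppose $n=1$. Then $\psi_0=2/(1+\nu^2)$, so $\|f_0-\bar f\|_\infty\ge\epsilon/2$. Pinsker's inequality gives the same error bound for testing these two spectra.

Since $n\asymp k_T$, the theorem follows. The relative and absolute losses are equivalent on the spectra used. □

*Proof of Proposition 3.1.* Let

$$S_T=\sup_{0\le x\le\pi}\Big|\int_{|\omega|\ge x}(I_T-f^*)\Big|.$$

In Lemma B.1, $\|\ell\|_\infty=O(1/T)$, so $N_2$ contributes $O_{\mathbb P}(1/T)$ to $S_T$. Up to a null set, each $[x,\pi]$ is a disjoint union of dyadic subintervals of $[0,\pi]$, at most one from each generation. Taking $p=4$, the contribution of $N_1$ has expectation at most $C\sum_j2^{j/4}(2^{-j}/T)^{1/2}$. Thus $S_T=O_{\mathbb P}(T^{-1/2})$.

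For $f\in\mathcal F$, the function $1/f$ is positive and nondecreasing in $|\omega|$. Hence

$$|\mathcal L_T(f)-J(f)|\le\|1/f\|_\infty S_T\le2S_T/\delta.\tag{18}$$

For the converse, take $f=\phi_b$ with $b=1-\delta$, and pass to a subsequence on which $b\to b_0$. The variable $\sqrt T(1-b^2)\{\mathcal L_T(f)-J(f)\}$ is a linear combination of the normalized errors of the sample autocovariances at lags $0$ and $1$. By their joint central limit theorem (Brockwell and Davis, 1991, §7.3), its limit is normal with variance $2\int|1-b_0e^{i\omega}|^4f^{*2}>0$. So the uniform LLN fails along any subsequence on which $T\delta^2$ is bounded. □

*Proof of Theorem 3.6.* (i) Moving the atoms of $F^*$ to their nearest grid points gives elements of $\mathcal F$ that converge uniformly to $f^*$. By (18) and Lemma A.3, $J(\hat f_T)\le J(f^*)+o_{\mathbb P}(1)$.

With $x=f^*/\hat f_T$, this says that $\int(x-1-\log x)\to0$ in probability. For $x\ge1$ we have $x-1-\log x\ge(1-1/x)^2/2$. Both spectra integrate to one, so

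$$\|\hat f_T-f^*\|_1=2\int f^*\,(1-1/x)_+\to0$$

in probability. Moreover,

$$\Big|\int\rho^h\,d(\hat F_T-F^*)(\rho)\Big|=\Big|\int(\hat f_T-f^*)\cos h\omega\Big|\le\|\hat f_T-f^*\|_1.\tag{19}$$

Convergence of all moments on $[0,1]$ gives weak convergence.

(ii) Here $k_T\le K$ and $\kappa\le C\Delta$. Apply Theorem 3.3(i).

(iii) Suppose that $\hat f_T$ is uniformly consistent while $T\delta$ stays bounded along a subsequence. With probability tending to one, $c\le\hat f_T\le C$ and $\int I_T\le2$. For $b=1-\delta$, the condition $D(b)\le0$ then bounds $\int I_T\phi_b$ by a fixed constant.

Let $\Sigma=(b^{|t-t'|})_{t,t'\le T}$. Then $\mathbf 1'\Sigma^{-1}\mathbf 1=1+(T-1)(1-b)/(1+b)\le1+T\delta$. By Cauchy–Schwarz,

$$\int I_T\phi_b=\frac{y'\Sigma y}T\ge\frac{I_T(0)}{1+T\delta}.$$

But $I_T(0)$ is a $\chi_1^2$ variable multiplied by a number at least $\min f^*>0$. It exceeds any fixed constant with probability bounded away from zero, which is a contradiction. □

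*Proof of Theorem 4.1.* Use the notation of Lemma A.1 with $f=\hat f_T$. We know that $\|r\|_\infty$ and $f(0)$ are $O_{\mathbb P}(1)$, and that $\|\xi(\omega)\|_{(2)}\le Cb_T/\sqrt{s_\omega}$. By (9) and (10),

$$\|u\|_1\le O_{\mathbb P}(1)(b_T+|\lambda|),\qquad\|u\|_2^2+\lambda^2=O_{\mathbb P}\big(b_T^2\log(e/\delta)\big).\tag{20}$$

*Step 1: $\lambda=O_{\mathbb P}(b_T)$.* If $\delta$ is bounded below, this follows from (20). By passing to subsequences, it remains to treat $\delta\to0$.

Fix $\bar\rho\in(\rho_K^*,1)$. For $a\le\bar\rho$, the functions $\partial_a\phi_a$ are uniformly bounded, and $r\,\partial_a\phi_a/(C\|r\|_\infty)\in\mathcal H$. So the function $V$ in (11) satisfies

$$\sup_{0\le a\le\bar\rho}|V'(a)|\le C\{\|u\|_1+\|r\|_\infty\xi(\pi)+|\lambda|\}\le O_{\mathbb P}(1)(b_T+|\lambda|).$$

We claim that $V$ has a zero within $o_{\mathbb P}(1)$ of each nonzero true pole. By Theorem 3.6(i), $\hat F_T$ has an atom $x_l$ that close. With probability tending to one, $x_l$ has two nonzero neighbors in the grid.

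If a neighbor is also an atom, then $f[\cdot]$ vanishes between the two, and so does $V$. Otherwise $(a-x_l)f[a]$ is finite on $[x_{l-1},x_{l+1}]$. By (3), the continuous function $D(a)/(a-x_l)$ is nonnegative at $x_{l-1}$ and nonpositive at $x_{l+1}$. It therefore has a zero, which by (11) is a zero of $V$. This proves the claim.

Now $V(0)=0$, and the nonzero atoms of $F^\circ$ lie within $\Delta$ of nonzero true poles. Hence $|\int V\,dF^\circ|\le o_{\mathbb P}(1)(b_T+|\lambda|)$. On the other hand, since $\int uf=0$,

$$\int V\,dF^\circ=\int vf^\circ=\int u^2f+\int wf^\circ-\lambda\int ff^\circ.$$

The first term is $o_{\mathbb P}(b_T)$ by (20), because eventually $\delta\ge b_T^2$. The second is at most $C\|r\|_\infty\xi(\pi)=O_{\mathbb P}(b_T)$ in modulus. Finally, $\int ff^\circ\ge\min f^\circ\ge c$. Thus $\lambda=O_{\mathbb P}(b_T)$.

*Step 2: from moments to atoms.* By (20) and Lemma C.2, $\|\hat f_T-f^*\|_1=O_{\mathbb P}(b_T)$. By (19), the integral of any fixed polynomial against $\hat F_T-F^*$ is $O_{\mathbb P}(b_T)$.

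Put $q(\rho)=\rho\prod_{j\ge1}(\rho-\rho_j^*)^2$. It is nonnegative on $[0,1]$ and vanishes on $\operatorname{supp}F^*$. Let $\chi$ be $1_{U_j}$ or $\rho1_{U_j}$. Let $H$ be a polynomial that matches $\chi$ in value at $0$, and in value and slope at the other true poles. Then $|\chi-H|\le Cq$ on $[0,1]$, so

$$\Big|\int\chi\,d(\hat F_T-F^*)\Big|\le\Big|\int H\,d(\hat F_T-F^*)\Big|+C\int q\,d(\hat F_T-F^*)=O_{\mathbb P}(b_T).$$

This gives the rate for $\hat\theta_j$ and $\hat\theta_j\hat\rho_j$, and hence for $\hat\rho_j$. □

# B Moment bounds for the periodogram

The first lemma is a version of Bartlett's decomposition (Brockwell and Davis, 1991, §10.3) that is uniform over mixtures.

**Lemma B.1** (Periodogram decomposition)**.** *Let*

$$\ell(\omega)=\frac1{Tf^*(\omega)}\int\frac{dF^*(\rho)}{|1-\rho e^{i\omega}|^2}.$$

*Then $\ell\le1/(T\delta)$. If $\|f^*\|_\infty\le A<\infty$, also $\ell(\omega)\le C/(Ts_\omega)$. On a suitable probability space, $I_T/f^*-1=N_1+N_2$, where $\|N_2(\omega)\|_{(2)}\le C\ell(\omega)$ and*

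$$\Big\|\int gN_1\Big\|_{(p)}\le C\sqrt{\frac{pl}T}\,\bigg\{1+\sqrt{p\|\ell\|_\infty}+\sqrt{\frac p{1+Tl}}\bigg\}.$$

*The last bound holds for $p\ge2$ and every deterministic $g$ with $|g|\le1_U$, where $U$ is an arc of length at most $l$.*

*Proof.* The first bound on $\ell$ follows from $1-\rho^2\ge\delta$. The second follows from $|1-\rho e^{i\omega}|^2\ge c(1-\rho)s_\omega$ and Lemma C.1(b).

Let $G_t$, $t\in\mathbb Z$, be independent Gaussian white noises on $[0,1)$ with control measure $F^*$. Realize the process as $y_t=\sum_{j\ge0}\int\sqrt{1-\rho^2}\,\rho^j\,G_{t-j}(d\rho)$. With $z=e^{-i\omega}$, write $(Tf^*)^{-1/2}\sum_{t=1}^Ty_tz^t=X+Y$, where

$$X(\omega)=(Tf^*)^{-1/2}\sum_{t=1}^Tz^t\int\frac{\sqrt{1-\rho^2}}{1-\rho z}\,G_t(d\rho).$$

The coefficient of $G_t(d\rho)$ in $Y$ is $(Tf^*)^{-1/2}\sqrt{1-\rho^2}/(1-\rho z)$ multiplied by

$$-z^t(\rho z)^{T-t+1}\quad(1\le t\le T),\qquad z\rho^{1-t}\{1-(\rho z)^T\}\quad(t\le0).$$

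Hence $\mathbb E|X|^2=1$ and $\mathbb E|Y|^2\le5\ell$.

Let $N_1$ be $|X|^2+2\operatorname{Re}\bar XY$ minus its mean. Then $N_2=|Y|^2-\mathbb E|Y|^2+\mathbb EI_T/f^*-1$. The bound on $N_2$ follows from

$$\mathbb EI_T-f^*=-\frac2T\operatorname{Re}\int\frac{\rho z\{1-(\rho z)^T\}}{(1-\rho z)^2}\,dF^*(\rho).$$

Regard $X$ and $Y$ as linear operators from $\ell^2(\mathbb Z;L^2(F^*))$ to square–integrable functions of $\omega$. Cauchy–Schwarz in $\rho$, followed by Parseval's identity in $\omega$, gives $\|X\|_{\rm op}^2\le1/T$. Also $\|gX\|_{\rm HS}^2\le l$ and $\|gY\|_{\rm HS}^2\le5l\|\ell\|_\infty$. Therefore

$$\|X^*gX\|_{\rm HS}\le\sqrt{l/T},\qquad\|X^*gX\|_{\rm op}\le\min\{1/T,\sqrt{l/T}\},\qquad\|X^*gY\|_{\rm HS}\le\sqrt{5l\|\ell\|_\infty/T}.$$

A centered Gaussian quadratic form with operator $M$ has $\|\cdot\|_{(p)}$ norm at most $C(\sqrt p\,\|M\|_{\rm HS}+p\|M\|_{\rm op})$. This follows from Laurent and Massart (2000, Lemma 1), applied separately to the positive and negative eigenvalues. Use it for the real and imaginary parts of $g$. □

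**Lemma B.2** (Oscillating test functions)**.** *Let $U$ be an arc of length at most $l$, let $p\ge4$, and let $1\le M_0\le M_1$. Suppose that a continuous random function $N$ satisfies $\|\int gN\|_{(p)}\le\sigma$ for all deterministic $g$ with $|g|\le1_U$. Then*

$$\Big\|\sup_{\alpha,g}\Big|\int_Ue^{i\alpha\omega}g(\omega)N(\omega)\Big|\Big\|_{(p)}\le C(M_0M_1)^{1/4}\sigma,$$

*where the supremum is over real $|\alpha|\le M_1/l$ and functions with $|g|\le1$ and $|g'|\le M_0/l$ on $U$.*

*Proof.* Translate $U$ into $[0,l]$ and extend $g$ by constants. Round $\alpha$ to a multiple of $M_0/l$ and absorb the difference into $g$. This at most doubles the bound on $g'$, and leaves $CM_1/M_0$ values of $\alpha$.

Expand $g=\sum_{n\ge0}g_n\cos(\pi n\omega/l)$. Parseval's identity for $g$ and $g'$ gives $\sum_n|g_n|^2(1+n^2/M_0^2)\le C$. By Cauchy–Schwarz, for each $\alpha$,

$$\sup_g\Big|\int_Ue^{i\alpha\omega}gN\Big|^2\le C\sum_{n\ge0}\frac{|\int_Ue^{i\alpha\omega}\cos(\pi n\omega/l)N|^2}{1+n^2/M_0^2}.$$

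The right side has $\|\cdot\|_{(p/2)}$ norm at most $CM_0\sigma^2$. After taking square roots, the maximum over $\alpha$ costs a factor $(CM_1/M_0)^{1/p}\le C(M_1/M_0)^{1/4}$. □

# C Bounds for the AR(1) kernel

**Lemma C.1** (Kernel properties)**.** *Let $f=f_F$, where $F\ne0$ is a finite measure on $[0,1-\delta]$.*

*(a) $|1-\rho e^{i\omega}|\asymp1-\rho+|\omega|$ and $|\partial_\omega\log\phi_\rho|\le C/(1-\rho+|\omega|)$. Hence $|\partial_\omega\log f|\le C/s_\omega$. Also $|\partial_\rho^j\log\phi_\rho|\le4(1-\rho)^{-j}$ for $j=1,2$.*

*(b) $f$ is nonincreasing in $|\omega|$, and*

$$f(\omega)\ge\frac{f(0)\,\delta^2}{\delta^2+|\omega|^2},\qquad f(\omega)\le2f(\pi)\ \ (|\omega|\ge\pi/2),\qquad\int\frac{dF(\rho)}{1-\rho}\le f(0).$$

*If $F$ is a probability measure, then $1/f(\pi)\le f(0)\le2/\delta$.*

*(c) Let $F$ be finitely supported. Then $f[0]=F(\{0\})$. The poles of $f[z]$ in the disc are the nonzero atoms $a$. They are simple, with residues $aF(\{a\})$. Unless $f$ is constant, $f'[z]<0$ on $[0,1)$ away from the poles. The zeros in the disc are simple and lie in $[0,1-\delta)$, with one between any two consecutive poles.*

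*Proof.* Parts (a) and (b) follow from

$$|1-\rho e^{i\omega}|^2=(1-\rho)^2+4\rho\sin^2(\omega/2),\qquad\log\phi_\rho=\log(1-\rho^2)-2\operatorname{Re}\log(1-\rho e^{i\omega}).$$

For a probability measure, $f(0)f(\pi)\ge1$ by Cauchy–Schwarz, since $\phi_\rho(0)\phi_\rho(\pi)=1$.

For (c), when $\rho>0$,

$$\phi_\rho[z]=\frac{(1-\rho^2)z}{(1-\rho z)(z-\rho)},\qquad\phi_\rho'[z]=-\frac{\rho(1-\rho^2)(1-z^2)}{(1-\rho z)^2(z-\rho)^2}.$$

If the nonzero atoms are $a_1<\dots<a_n$, there is thus a zero in $[0,a_1)$ and one in each $(a_j,a_{j+1})$. Together with their reciprocals on the Riemann sphere, these are all $2n$ zeros of a rational function of degree $2n$. □

**Lemma C.2** (Sparse grid approximation)**.** *Let $F^*\in\mathcal M(K,\delta,\infty)$, $\kappa\le1$ and $T\delta\ge1$. There is a probability measure $F^\circ$ on $\mathcal G$, with at most $4k(2^{-j})$ atoms in each $Q_j$ that meets $[0,1-\delta]$, such that*

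$$\Big|\frac{f_{F^\circ}(\omega)}{f^*(\omega)}-1\Big|\le C\Big(\kappa^2+\frac1{Ts_\omega}\Big).$$

*Each atom of $F^\circ$ is an atom of $F^*$ or an endpoint of an open grid cell charged by $F^*$.*

*Proof.* Split the mass at each point inside a grid cell between the two endpoints, preserving its mean. Call the result $F^1$. It has at most $2K+1$ atoms. By Lemma C.1(a), $|\partial_\rho^2\phi_\rho|\le20\phi_\rho/(1-\rho)^2$, and $\phi_\rho$ varies by a factor of at most $e^{4\kappa}$ within a charged cell. Hence $|f_{F^1}/f^*-1|\le C\kappa^2$.

Fix a block $Q_j$, and put $s=2^{-j}\ge\delta$ and $n=\lceil\log_2(eTs)\rceil$. By Carathéodory's theorem, we can replace $F^1|_{Q_j}$ by a measure on at most $n+1$ of its atoms that has the same mass and the same integrals of $(1-\rho^2)\rho^h$ for $0\le h<n$. Doing this in every block defines $F^\circ$. The number of atoms in $Q_j$ is at most $\min(2K+1,n+1)\le4k(s)$.

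Let $d$ be the distance from the midpoint of $Q_j$ to $e^{i\omega}$. Then $d\ge3s/4$ and $d\asymp s+|\omega|$. The $h$th Taylor coefficient of

$$g(\rho)=\frac1{(\rho-e^{i\omega})(\rho-e^{-i\omega})}$$

at that midpoint is at most $(h+1)d^{-h-2}$ in modulus. The block has radius $s/4\le d/3$. So on the block, the remainder after $n$ terms is at most $Cd^{-2}2^{-n}s/d$, while $g\ge cd^{-2}$.

Since $\phi_\rho=(1-\rho^2)g(\rho)$, the replacement changes the contribution of the block by a relative amount of at most $C2^{-n}s/d\le C/(Ts_\omega)$. Sum over the blocks. □
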